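\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ef}{\mathbf{E}_f}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Lower Bounds for Non-Interactive Locally Private Singular Subspace Recovery via Diffusions along Random Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding iid $N(0,T)$ noise to a matrix $A\in\R^{m\times d}$ privatizes each row separately. Under a gap assumption, Lai and Mangoubi bound the resulting mean squared error in a weighted sum of the top-$k$ right-singular projections by $O(T\cS)$, where $\cS$ is a sum of squared gap ratios. We ask how far this improves if Gaussian noise is replaced by an arbitrary non-interactive $\epsilon$-locally private mechanism. For spectra of rank at least a universal constant, with separated top singular values and polynomially large $m$, we prove a worst-case lower bound $\Omega(\theta\cS)$ over incoherent matrices with approximately that spectrum. Here $\theta$ is an explicit function of $\epsilon$ and the spectrum. For $\epsilon\ge\log m$, a mechanism with privacy parameter $O(\epsilon\log\epsilon)$ attains this error. If moreover $\epsilon\ge32\log m$, the rows lie in the unit ball, and the squared singular values beyond the first $\epsilon$ sum to $\Omega(m)$, then Gaussian noise is optimal up to constants. In contrast, for well-conditioned matrices with unit rows and rank $k$, where $C\le k\le d/2$, the minimax error is $\frac{kd}{m}e^{-\Theta(\epsilon/k)}$ when $\epsilon\ge C(k+\log m)$ and $m\ge\mathrm{poly}(d,\epsilon)$. This is exponentially below the Gaussian bound. For $\epsilon\le k$ and $m\ge Cd$ it is $\Theta(\min\{k,dk^3/(m\epsilon^2)\})$. The lower bounds come from a monotonicity formula for the heat flow along a random subspace.
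\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_d$ and right-singular vectors $v_1,\dots,v_d$. Given weights $\gamma_1\ge\dots\ge\gamma_d\ge0$ that vanish after the $k$th, consider the problem of approximating
\[
\Psi(A):=\sum_{i=1}^k\gamma_i^2v_iv_i^\top
\]
in Frobenius norm. Unit weights give subspace recovery, and $\gamma_i=\sigma_i$ gives rank-$k$ covariance approximation. Let $G$ have iid $N(0,1)$ entries. The main result of Lai and Mangoubi \cite{LM} is the bound
\begin{equation}\label{eq:LM}
\E\|\Psi(A+\sqrt TG)-\Psi(A)\|_F^2\le O(T\cS),\qquad
\cS:=\sum_{i=1}^k\sum_{j=i+1}^d\frac{(\gamma_i^2-\gamma_j^2)^2}{(\sigma_i-\sigma_j)^2},
\end{equation}
for matrices whose top $k$ gaps exceed $\sqrt{mT}$ by a logarithmic factor.

One motivation in \cite{LM} is differential privacy. Their noise is added to $A$ rather than to $A^\top A$, so each individual can add it to their own row, and no trusted curator is needed. Thus \eqref{eq:LM} is a utility bound for a non-interactive \emph{local} mechanism. For rows in the unit ball, the gap assumption forces $T$ to be small, and the privacy parameter is of order $1/T$ once $1/T\ge\log m$.

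The designer of such a mechanism need not use Gaussian noise, or even additive noise. This paper asks how far \eqref{eq:LM} can be improved, at a given level of privacy, by any way of randomizing the rows and any estimator.

\subsection{Related work}

For a prescribed perturbation, the classical bounds are those of Davis, Kahan and Wedin \cite{DK,Wedin}. Sharper bounds for random noise appear in \cite{CZ,OVW,KW}, and minimax lower bounds for Gaussian noise in \cite{CZ,Wahl}. These results do not address other choices of randomization.

With a trusted curator, Gaussian noise on $A^\top A$ is analyzed in \cite{DTTZ}, and the span of exactly low-rank data in general position can be recovered exactly \cite{SS}. In the local model \cite{DJW}, Wang and Xu \cite{WX} obtain the rate $kd/(m\epsilon^2)$ for principal subspaces, up to factors that depend on the eigenvalues. Li, Cai, Xia and Zhang \cite{LCXZ} treat the spiked covariance model under federated privacy. Their subspace rate vanishes when the noise eigenvalue is zero. Barnes, Chen and \"Ozg\"ur \cite{BCO} bound the Fisher information of a private message for all $\epsilon$, in terms of the tails of the score of the raw data. When the data have low rank, rotating their span produces singular laws, and there is no such score.

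Romanov and Ordentlich \cite{RO} estimate a spike from measurements reduced modulo a lattice. Their principle, that hashed data can be decoded once the covariance is learned, also underlies our upper bound.

\subsection{Our Contributions}

We identify a noise level $\theta$, given in \eqref{eq:theta}, that limits every non-interactive $\epsilon$-locally private mechanism. For every spectrum of rank at least a universal constant and every $\epsilon$, we prove a lower bound for estimating the eigenprojections of a population covariance (Theorem \ref{thm:pop}). For tall matrices with separated top singular values, we prove the converse $\Omega(\theta\cS)$ to \eqref{eq:LM}, with the same sum $\cS$ (Theorem \ref{thm:main}). For $\epsilon\ge\log m$ it is attained after increasing $\epsilon$ by a factor $O(\log\epsilon)$, and for many spectra by a constant factor.

In this regime, then, what can be improved in \eqref{eq:LM} is the factor $T$, and the tail of the spectrum decides by how much. A heavy tail allows only a constant improvement (Corollary \ref{cor:gauss}). A vanishing tail allows an exponential one (Corollary \ref{cor:rank}). To our knowledge, the rates in Corollary \ref{cor:rank} are new even for $\epsilon\le1$.

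The main tool is Lemma \ref{lem:smooth}. It says that averaging a private likelihood over $\ell$ random directions also smooths it in the directions that were \emph{not} averaged, at a cost $e^{O(\epsilon/\ell)}$ independent of the dimension. Related phenomena are the $L^p$ smoothing of Radon transforms \cite{Str} and the subspace sampling theorem of Klartag and Regev \cite{KR}. Our proof is a heat-flow computation in the style of Bakry and \'Emery \cite{BE}. The step from Fisher information to risk follows Wahl's equivariant Cram\'er--Rao method \cite{Wahl}.

\section{Main results}

An \emph{$\epsilon$-local mechanism} draws a public random seed. Given the seed, the holder of row $a_l$ independently sends one message $z_l\sim Q_l(\cdot|a_l)$ in a standard Borel space, where $Q_l(\cdot|x)\le e^\epsilon Q_l(\cdot|x')$ for all $x,x'\in\R^d$. The output $\hat M$ is any function of the seed and the messages. A randomizer defined only on a ball is extended to $\R^d$ by clipping.

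The letters $c,C$ denote positive universal constants that may change between occurrences. The constants $K\in\mathbb N$, $K_1$ and $K_2$ are fixed, large and universal. Write $\lambda_i=\sigma_i^2/m$, $\Lambda=\mathrm{diag}(\lambda_i)$, $w_i=\gamma_i^2$ and $W=\mathrm{diag}(w_i)$. We assume $d\ge K$ and $\lambda_K>0$, and define
\begin{equation}\label{eq:theta}
n:=\max\{K,\lceil\epsilon\rceil\},\qquad
\theta:=\max\Big\{\frac1n\sum_{i>n}\lambda_i,\ \max_{K\le r\le d}\lambda_re^{-K\epsilon/r}\Big\}.
\end{equation}

Our hard instances have rows $a_l=Vy_l$. Here $V$ is Haar distributed on $\mathrm O(d)$, and the $y_l$ are independent copies of
\begin{equation}\label{eq:rows}
y=S\Lambda^{1/2}\zeta,\qquad\zeta\sim N(0,I_d).
\end{equation}
We take $S=1$ if the second term attains the maximum in \eqref{eq:theta}. Otherwise $S>0$ is independent of $\zeta$, with $nS^2\sim\chi^2_n$. In both cases the rows have covariance $V\Lambda V^\top$ given $V$.

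\begin{theorem}[\bf Random rows]\label{thm:pop}
For every $m\ge1$, $\epsilon>0$ and $w\in\R^d$, every $\epsilon$-local mechanism run on these rows satisfies
\[
\E\|\hat M-VWV^\top\|_F^2\ge c\sum_{i<j}(w_i-w_j)^2\min\Big\{\frac{(\lambda_i+\theta)(\lambda_j+\theta)}{m\min(1,\epsilon^2)(\lambda_i-\lambda_j)^2},\ \frac1d\Big\}.
\]
\end{theorem}

The bound \eqref{eq:LM} concerns the singular vectors of a fixed matrix, where sampling error plays no role. For that problem we need an assumption.

\begin{assumption}[\bf Gaps and height]\label{ass}
We have $k<d$, $\lambda_i-\lambda_{i+1}\ge\theta$ for all $i\le k$, and $m\ge(K_2d\lambda_1/\theta)^6$.
\end{assumption}

\noindent The gap condition is weaker than $\sigma_i-\sigma_{i+1}\ge\sqrt{m\theta}$. Set $\rho=1+(\log m)/n$ and
\[
D:=\log\det(I+\Lambda/\theta),\qquad
D_T(A):=\log\det\Big(I+\frac{A^\top A}{mT}\Big)+\max_l\,a_l^\top\Big(\frac{A^\top A}{m}+TI\Big)^{-1}a_l .
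\]
Let $\cA$ be the class of $m\times d$ matrices such that, for all $i$ and $l$,
\[
|\sigma_i(A)^2/m-\lambda_i|\le\theta/4,\qquad
|a_l|^2\le K_1\rho(\tr\Lambda+\lambda_1\log m),\qquad
D_\theta(A)\le K_1\rho(D+\log m).
\]
These matrices have approximately the given spectrum. They are also incoherent, in that no row has unusually large norm or ridge leverage.

\begin{theorem}[\bf Main result]\label{thm:main}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] Every $\epsilon$-local mechanism has $\sup_{A\in\cA}\E\|\hat M-\Psi(A)\|_F^2\ge c\,\theta\cS$.
\item[(b)] If $\epsilon\ge\log m$, some $C(D+\log m)$-local mechanism has $\sup_{A\in\cA}\E\|\hat M-\Psi(A)\|_F^2\le C\theta\cS$. In this case $D\le C\epsilon\log(2\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{remark}[\bf Spectra without the logarithmic loss]
If $\lambda_i=i^{-a}$ with $a>0$ and $d\ge2n$, then $\theta\ge(2n)^{-a}$ and $D\le n+\sum_{i\le n}\log(1+(2n/i)^a)=O_a(n)$. Likewise $D\le\tr\Lambda/\theta=O(n)$ whenever $\sum_{i>n}\lambda_i=\Omega(\tr\Lambda)$. For these spectra the privacy parameters in (a) and (b) differ by at most a constant factor.
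\end{remark}

Part (b) rests on a mechanism that lets the analyst see $A+\sqrt TG$ for values of $T$ that can be far below $1/\epsilon$. It is private on all inputs, and only its accuracy depends on $A$.

\begin{theorem}[\bf Simulating weak Gaussian noise]\label{thm:sim}
Let $0<T\le R^2$, $B\ge1$ and $\delta\in(0,\frac12)$. Put $b=\log(m/\delta)$ and $N=\lceil\log_2(2R^2/T)\rceil$. If $\epsilon\ge C(B+b)$ and $m\ge CNb(d+B+b)$, there is an $\epsilon$-local mechanism with the following property. For every $A$ with rows of norm at most $R$ and $D_T(A)\le B$, its output can be coupled to equal $A+\sqrt TG$ with probability at least $1-\delta$.
\end{theorem}

\noindent Section \ref{sec:overview} outlines the proofs. The full proofs are in Appendices \ref{app:pop}--\ref{app:main}.

\subsection{Application to the Gaussian mechanism.}

\begin{corollary}[\bf Gaussian noise is optimal for heavy tails]\label{cor:gauss}
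Suppose Assumption \ref{ass} holds and $\epsilon\ge32\log m$. Suppose $\tr\Lambda+\lambda_1\log m\le1/(2K_1)$, so that matrices in $\cA$ have rows in the unit ball, and $\sum_{i>n}\lambda_i\ge\eta>0$. Then the minimax error of $\epsilon$-local mechanisms on $\cA$ is $\Theta_\eta(\cS/\epsilon)$. This error is attained by $\Psi(A+\sqrt TG)$ with $T=8/\epsilon$, which on $\cA$ is within total variation distance $m^{-2}$ of an $\epsilon$-local mechanism.
\end{corollary}

\subsection{Application to singular subspace recovery.}

Let $\cA_k$ be the class of rank-$k$ matrices with unit rows and $m/(2k)\le\sigma_k^2\le\sigma_1^2\le2m/k$. Let $\mathcal M$ be the minimax mean squared Frobenius error over $\cA_k$, among $\epsilon$-local mechanisms, for the projection onto the row space.

\begin{corollary}[\bf Exactly low-rank data]\label{cor:rank}
Let $2K\le k\le d/2$ and $m\ge C(d+\epsilon)$.
\begin{enumerate}
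\item[(a)] If $0<\epsilon\le k$, then $\mathcal M=\Theta\big(\min\{k,\ dk^3/(m\epsilon^2)\}\big)$.
\item[(b)] If $\epsilon\ge k$, then $\mathcal M\ge c\frac{kd}{m}e^{-K\epsilon/k}$. If also $\epsilon\ge C\log m$ and $m\ge C(d+\epsilon)\epsilon^2$, then $\mathcal M\le C\frac{kd}{m}e^{-c\epsilon/k}$.
\end{enumerate}
\end{corollary}

\noindent On this class, $T\cS$ with $T=\Theta(1/\epsilon)$ has order $\frac{kd}{m}\cdot\frac k\epsilon$. Under the conditions in (b), the factor $k/\epsilon$ can therefore be improved to $e^{-\Theta(\epsilon/k)}$, and no further. Both corollaries are proved in Appendix \ref{app:cor}.

\section{Preliminaries}

\subsection{Likelihood fields}\label{sec:fields}

Our lower bounds are bounds on Bayes risks, so we may fix the seed. We may also project $\hat M$ onto the convex set of symmetric matrices of Frobenius norm at most $|w|$, which contains the target. The loss is then at most $4|w|^2$.

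Each $Q_l(\cdot|x)$ has a jointly measurable density $q_l(z|x)\in[e^{-\epsilon},e^\epsilon]$ with respect to $Q_l(\cdot|0)$. Convolve it in $x$ with a Gaussian of vanishing variance. These convolutions converge to $q_l$ for almost every $x$, and the marginal law of $a_l$ is absolutely continuous. So the law of $(V,A,z)$ converges in total variation. We may thus assume that the $x$-derivatives of $q_l$ of each order are uniformly bounded.

An \emph{$\epsilon$-field} on a Euclidean space is a random smooth function $f$, with deterministic bounds on its derivatives of each order, such that
\[
e^{-\epsilon}\le f\le e^\epsilon,\qquad\Ef f(y)=1\ \text{ for all }y,\qquad f\circ O\overset{d}{=}f\ \text{ for all orthogonal }O.
\]
Here $\Ef$ is expectation over $f$. When it appears, $\E$ is expectation over the other variables, which are independent of $f$. If $U$ is a subspace and $b\perp U$, then $f(b+\cdot)$ is an $\epsilon$-field on $U$.

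The function $f(y)=q_l(z|Vy)$, with $z\sim Q_l(\cdot|0)$ independent of $V$, is an $\epsilon$-field. The true law of $(V,z_l,y_l)$ has density $f(y)$ with respect to the product law. We often use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:convex}
(\E X)^2/\E Y\le\E[X^2/Y]\qquad(Y>0).
\end{equation}

\subsection{Other preliminaries}

\begin{lemma}[\bf Linearization {\cite[Lemma 1]{KL}}]\label{lem:KL}
Let $\lambda_i$ be a simple eigenvalue of a diagonal matrix $\Lambda$, at distance at least $g$ from the others. For symmetric $\Delta$, the $i$th eigenprojection of $\Lambda+\Delta$ differs from
$e_ie_i^\top+\sum_{j\ne i}\frac{\Delta_{ij}}{\lambda_i-\lambda_j}(e_ie_j^\top+e_je_i^\top)$
by at most $C\|\Delta\|_2^2/g^2$ in spectral norm.
\end{lemma}

\noindent The difference has rank at most $4$, so the bound also holds in Frobenius norm.

\begin{lemma}[\bf Matrix Chernoff \cite{Tropp}]\label{lem:chernoff}
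Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\tau$, with $0.9I\preceq\E X\preceq I$. Then $\frac12I\preceq X\preceq2I$ with probability at least $1-2de^{-c/\tau}$.
\end{lemma}

\noindent We also use Bernstein's inequality and net arguments, as in \cite{Ver}.

\section{Overview of proof of Theorem \ref{thm:main}}\label{sec:overview}

\subsection{Viewing part of each row as noise.}
The holder of a row does not know $V$. The row fluctuates along $\ell$ unknown directions, so the likelihood of $V$ is an average of $f$ along a random subspace. We write this average as a heat flow.

\subsection{Transferring smoothness to the other directions.}
Rotation invariance expresses derivatives normal to the subspace through tangential derivatives and error terms. With the weight $p^{1+\alpha}$, where $p$ is the solution of the flow and $\alpha=\Theta(1/\ell)$, the dissipation of the flow absorbs the errors (Lemma \ref{lem:mono}). Removing the extra weight costs $e^{2\alpha\epsilon}$. This is the source of the exponential in \eqref{eq:theta}.

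\subsection{Bounding the risk entry by entry.}
We then bound the Fisher information for each plane rotation of $V$, and the posterior variance of each product $y_iy_j$ (Lemma \ref{lem:fisher}). The second bound gives the terms of $\cS$ with $\lambda_j\ge\theta$. The two together give the remaining terms.

\subsection{Attaining the bound by hashing.}
Each holder sends a private hash of $a_l+\sqrt\theta g_l$. The analyst can invert the hash given a rough estimate of $A^\top A/m+\theta I$, which is learned from further hashes at decreasing noise levels.

\section{Conclusion}

For tall matrices with separated top singular values, no non-interactive local mechanism improves \eqref{eq:LM} beyond replacing $T$ by $\theta$. Several questions remain. For general spectra, our matching mechanism needs $\epsilon\ge\log m$, loses a factor $\log\epsilon$ in privacy, and is not computationally efficient. Our lower bounds need rank at least $K$ and do not cover interactive protocols. We have not optimized the exponent in Assumption \ref{ass}.

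\appendix

\section{Proof of Theorem \ref{thm:pop}}\label{app:pop}

\subsection{Proof of Lemma \ref{lem:mono}}

Let $C_0$ be a large universal integer. Let $f$ be an $\epsilon$-field on an orthogonal sum $H\oplus Z$, with $\dim H=r\ge4C_0$. Put
\[
\alpha=C_0/r,\qquad s=1+\alpha,\qquad\chi(y)=e^{-|y|^2/2},\qquad p=e^{t\Delta_H/2}(f\chi),
\]
where $\Delta_H$ is the Laplacian along $H$. Fix a coordinate $a$ of $H$ and a coordinate $j$ of $Z$. For a string $\nu$ of indices, write $p_\nu=\partial_\nu p$ and $h_\nu=p_\nu/p$. Define
\[
\av{F}=\Ef\int p^sF\,dy,\qquad J_0=\av1,\qquad J_1=\av{h_j^2},\qquad J_2=\av{h_{jj}^2+h_j^4}.
\]
The function $p$ is a Gaussian times a smooth function that is bounded above and below and has bounded derivatives. So each $h_\nu$ grows at most polynomially, which justifies the differentiations and integrations by parts below.

\begin{lemma}[Monotonicity]\label{lem:mono}
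The function $J_0+2tJ_1+t^2J_2$ is nonincreasing on $[0,1]$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $C_0$.

\emph{Dissipation.} Both $p$ and $p_\nu$ solve the heat equation along $H$. Hence $-\frac{d}{dt}\int\Phi(p,p_\nu)$ is half the sum, over the coordinates $a$ of $H$, of the integral of the Hessian form of $\Phi$ at the vector $(p_a,p_{a\nu})$. These $r$ terms have equal expectations. Taking $\Phi=p^s$ gives $-J_0'=\frac{s\alpha r}2\av{h_a^2}$. Taking $\Phi=p^{s-b}p_\nu^b$ with $b\in\{2,4\}$ and completing the square gives
\[
-\frac d{dt}\av{h_\nu^b}=\frac r2\av{h_\nu^{b-2}\big[b(b-1)(h_{a\nu}-\beta_bh_ah_\nu)^2+\alpha\beta_bh_a^2h_\nu^2\big]},\qquad\beta_b=\frac{b-s}{b-1}\in[\tfrac34,1].
\]
The square bracket is at least $\frac\alpha4(h_{a\nu}^2+h_a^2h_\nu^2)$. Since $\alpha r=C_0$,
\begin{equation}\label{eq:diss}
\begin{gathered}
\av{h_a^2}\le-\tfrac C{C_0}J_0',\qquad\av{h_{aj}^2+h_a^2h_j^2}\le-\tfrac C{C_0}J_1',\\
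\av{h_{ajj}^2+h_a^2h_{jj}^2+h_j^2h_{aj}^2}\le-\tfrac C{C_0}J_2'.
\end{gathered}
\end{equation}

\emph{Rotation.} Rotate $f\chi$ with the generator $L=y_j\partial_a-y_a\partial_j$. This does not change its law. Since $e^{t\Delta_H/2}y_a=(y_a+t\partial_a)e^{t\Delta_H/2}$, the induced variation of $p$ is $Lp-tp_{aj}$. We have $\partial_aL=L\partial_a-\partial_j$ and $\partial_jL=L\partial_j+\partial_a$, and $\int LF=0$ for rapidly decaying $F$. Put $\beta=1-\alpha$.

The variation of $\Ef\int p^{s-2}p_ap_j$ vanishes, so
\[
0=\av{h_a^2-h_j^2}-t\av{-\beta h_ah_jh_{aj}+h_jh_{aaj}+h_ah_{ajj}}.
\]
Integration by parts gives $\av{h_jh_{aaj}}=\av{h_ah_{ajj}}=\av{\beta h_ah_jh_{aj}-h_{aj}^2}$. Therefore
\begin{equation}\label{eq:rot1}
J_1=\av{h_a^2}+t\av{2h_{aj}^2-\beta h_ah_jh_{aj}}.
\end{equation}
The variation of $\Ef\int p^{s-2}p_{aj}p_{jj}$ also vanishes, so
\begin{equation}\label{eq:rot2}
\av{h_{jj}^2}=\av{h_{aa}h_{jj}+2h_{aj}^2}-t\av{-\beta h_{aj}^2h_{jj}+h_{jj}h_{aajj}+h_{aj}h_{ajjj}}.
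\end{equation}
Integration by parts gives
\begin{align*}
\av{h_{aa}h_{jj}}&=\av{h_{aj}^2-3\beta h_ah_jh_{aj}+\beta(1+\beta)h_a^2h_j^2},\\
\av{h_{aj}^2h_{jj}}&=\av{(1+\beta)h_j^2h_{aj}^2-2h_jh_{aj}h_{ajj}},\\
\av{h_{jj}h_{aajj}}&=\av{\beta h_ah_{jj}h_{ajj}-h_{ajj}^2},\\
\av{h_{aj}h_{ajjj}}&=\av{\beta h_jh_{aj}h_{ajj}-h_{ajj}^2}.
\end{align*}
It also gives $\av{h_j^4}=\frac3{3-s}\av{h_j^2h_{jj}}$, whence $\av{h_j^4}\le4\av{h_{jj}^2}$, as in \cite{LV}.

\emph{Conclusion.} By $2|xy|\le x^2+y^2$, every term on the right of \eqref{eq:rot1} and \eqref{eq:rot2} is now controlled by \eqref{eq:diss}. For $C_0$ large enough,
\[
2J_1\le-J_0'-tJ_1',\qquad2J_2\le-J_1'-tJ_2'.
\]
The derivative of $J_0+2tJ_1+t^2J_2$ is $(J_0'+2J_1+tJ_1')+t(J_1'+2J_2+tJ_2')\le0$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:local}--\ref{lem:hess}}

\begin{lemma}[Gaussian form]\label{lem:local}
In the setting above, let $\dim Z\le3$. For $y\in Z$ put $P(y)=\E f(y+\xi)$, where $\xi\sim N(0,\frac{1+s}2I_H)$. Then $\mathcal I(y):=\Ef[(|\nabla P(y)|^2+\|\nabla^2P(y)\|_F^2)/P(y)]$ depends only on $|y|$, and its mean under $y\sim N(0,I_Z)$ is at most $Ce^{2\alpha\epsilon}$.
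\end{lemma}

\begin{proof}
The first claim follows from rotation invariance. At $t=1$ we have $p=\chi_1\tilde P$, where
\[
\chi_1(y)=2^{-r/2}e^{-|y_H|^2/4-|y_Z|^2/2},\qquad\tilde P(y)=\E f(y_Z+y_H/2+\xi'),\quad\xi'\sim N(0,\tfrac12I_H).
\]
Thus $\partial_j\tilde P/\tilde P=h_j+y_j$ and $\partial_j^2\tilde P/\tilde P=h_{jj}+2y_jh_j+y_j^2+1$. Both $\Ef f^s$ and $\Ef\tilde P^s$ are at most $e^{\alpha\epsilon}$, and $\int\chi^s=2^{C_0/2}\int\chi_1^s$. By Lemma \ref{lem:mono},
\[
\av{(\partial_j\tilde P/\tilde P)^2+(\partial_j^2\tilde P/\tilde P)^2}\le C\big(J_0(0)+\av{1+y_j^4}\big)\le Ce^{\alpha\epsilon}\int\chi_1^s.
\]
Since $\tilde P^s\ge e^{-\alpha\epsilon}\tilde P$, the mean of $\Ef[((\partial_j\tilde P)^2+(\partial_j^2\tilde P)^2)/\tilde P]$ under the density proportional to $\chi_1^s$ is at most $Ce^{2\alpha\epsilon}$.

Under this density, $y_Z\sim N(0,I/s)$ and $y_H/2+\xi'\sim N(0,\frac{1+s}{2s}I_H)$ are independent. Average out $y_H$ using \eqref{eq:convex}, and apply the result to the field $f(\sqrt s\,\cdot)$. This bounds the pure first and second derivatives of $P$ in every direction of $Z$. Polarization bounds the mixed ones.
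\end{proof}

\begin{lemma}[Transverse smoothing]\label{lem:smooth}
Let $f$ be an $\epsilon$-field on $\R^d$, and let $F$ be a subspace of dimension $1$ or $2$. Let $\xi$ be a Gaussian vector in $F^\perp$, with any mean, whose covariance has at least $\ell\ge4C_0+5$ eigenvalues $\ge2\kappa>0$. For $y\in F$ put $P(y)=\E f(y+\xi)$. Then
\[
\Ef\,\frac{\kappa|\nabla P(y)|^2+\kappa^2\|\nabla^2P(y)\|_F^2}{P(y)}\le Ce^{C\epsilon/\ell}e^{|y|^2/(2\kappa)}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\kappa=1$, and put $r=\ell-5$ and $\nu=\dim F+1$. In the span of the top $\ell$ eigenvectors, choose orthogonal subspaces $H_0$ and $U_0$ of dimensions $r+1$ and $\nu+1$. Write $\xi=b+\xi_1+\xi_2$ with independent Gaussian terms, where $\xi_1\sim N(0,\frac{1+s}2I_{H_0})$ and $\xi_2\sim N(0,I_{U_0})$.

By \eqref{eq:convex} we may condition on any part of $\xi$. Condition on $b$. Choose $H\subset H_0\cap b^\perp$ and $U\subset U_0\cap b^\perp$ of dimensions $r$ and $\nu$. Condition on the components of $\xi_1$ and $\xi_2$ orthogonal to $H$ and $U$, and add them to $b$. Now $b\perp F\oplus H\oplus U$. The rest of $\xi_2$ is $\varrho e_0$, where $\varrho^2\sim\chi^2_\nu$ is independent of the unit vector $e_0$. Condition on $e_0$, and set $Z=F\oplus\R e_0$, which has dimension $\nu$.

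Apply Lemma \ref{lem:local} to the field $f(b+\cdot)$ on $H\oplus Z$. By \eqref{eq:convex} it suffices to bound $\E\,\mathcal I(y+\varrho e_0)$. Since $\nu\ge2$, the density of $|y|^2+\varrho^2$ is at most $e^{|y|^2/2}$ times the $\chi^2_\nu$ density. As $\mathcal I$ is radial, $\E\,\mathcal I(y+\varrho e_0)\le Ce^{2\alpha\epsilon}e^{|y|^2/2}$.
\end{proof}

\begin{lemma}[Second derivatives]\label{lem:hess}
Let $f$ be an $\epsilon$-field. Let $y$ be a centered Gaussian vector whose covariance has at least $\ell\ge4C_0+6$ eigenvalues $\ge2\kappa>0$. For unit vectors $u,v$,
\[
\Ef\frac{(\E\,\partial_u\partial_vf(y))^2}{\E f(y)}\le Ce^{C\epsilon/\ell}\kappa^{-2}.
\]
\end{lemma}

\begin{proof}
Choose coordinates in which the $y_a$ are independent, with variances $c_a$. Put $g_{ab}=\E\,\partial_a\partial_bf/\sqrt{\E f}$, and call $a$ small if $c_a\le\kappa/2$. We first prove the stated bound for each $\Ef g_{ab}^2$, using \eqref{eq:convex} in each case.

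If $a$ and $b$ are small, apply Lemma \ref{lem:smooth} with $F=\mathrm{span}(e_a,e_b)$, and note that $\E e^{|y_F|^2/(2\kappa)}\le2$. If only $b$ is small, write $\E\,\partial_a\partial_bf=\E[y_a\partial_bf]/c_a$, condition on $y_a$, and apply the gradient bound with $F=\R e_b$ and $\ell-1$. If neither is small, then $\E\,\partial_a\partial_bf=\E[\omega f]$ with $\omega=y_ay_b/(c_ac_b)-1_{a=b}/c_a$, so $\Ef g_{ab}^2\le\E\omega^2\le8/\kappa^2$.

Reflecting one coordinate preserves the laws of $f$ and $y$. Hence the $g_{ab}$ with $a<b$ are orthogonal in $L^2$. Using the triangle inequality for the diagonal terms, $\|\sum_{a,b}u_av_bg_{ab}\|_{L^2}\le(1+\sqrt2)\max_{a,b}\|g_{ab}\|_{L^2}$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:mix} and \ref{lem:fisher}}

Let $\bar\epsilon=\max(\epsilon,1)$. Fix $C_1$ so that, for $\ell\ge4C_0+8$, the factors $e^{C\epsilon/\ell}$ in the last two lemmas are at most $e^{C_1\epsilon/\ell}$, even after $\ell$ is decreased by $2$. Take $K\ge\max\{C_1,16C_0+32\}$.

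\begin{lemma}[Hidden Gaussian directions]\label{lem:mix}
There are $\ell\ge4C_0+8$ and a random matrix $\Xi$ such that the vector \eqref{eq:rows} is $N(0,\Xi\Xi^\top)$ given $\Xi$, and the $\ell$th eigenvalue $2\kappa$ of $\Xi\Xi^\top$ satisfies $e^{2C_1\bar\epsilon/\ell}\,\E\kappa^{-2}\le C\theta^{-2}$. The same holds when the law of $y$ is reweighted by $S^2$.
\end{lemma}

\begin{proof}
If $S=1$, take $\Xi=\Lambda^{1/2}$, and let $\ell$ be the maximizing $r$ in \eqref{eq:theta}.

Otherwise take $\ell=\lfloor n/4\rfloor$ and $\Xi=n^{-1/2}\Lambda^{1/2}G'$, where $G'$ is a $d\times n$ standard Gaussian matrix. For $g\sim N(0,I_n)$, the vector $\Xi g$ has the law \eqref{eq:rows}, with $S^2=|g|^2/n$. Also $\bar\epsilon/\ell\le C$. Put $\mu_i=\min(\lambda_i/\theta,1)$. Then $\sum\mu_i\ge n$: either $\lambda_n\ge\theta$, or $\sum_{i>n}\mu_i=\sum_{i>n}\lambda_i/\theta=n$.

Let $M$ be the Gram matrix of the first $2\ell$ columns of $\mathrm{diag}(\mu)^{1/2}G'$. The number $1/(M^{-1})_{bb}$ is the squared distance from column $b$ to the span of the others. Given the others, it has the law of $\sum\mu_i'\zeta_i^2$, where $\mu'_i\in[0,1]$ and $\sum\mu_i'\ge n-2\ell\ge n/2$. Using $1+2t\mu'_i\ge(1+2t)^{\mu'_i}$,
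\[
\E(M^{-1})_{bb}^2=\E\int_0^\infty t\prod_i(1+2t\mu_i')^{-1/2}dt\le\int_0^\infty t(1+2t)^{-n/4}dt\le C/n^2.
\]
So $\E(\tr M^{-1})^2\le C$. The $\ell$th eigenvalue of $M$ is at least $\ell/\tr M^{-1}$, so $2\kappa\ge\theta\ell/(n\tr M^{-1})$. This proves the bound.

Reweighting by $S^2$ turns $\chi^2_n$ into $\chi^2_{n+2}$. This adds two columns to $G'$, which can only increase $\kappa$.
\end{proof}

\begin{lemma}[Information in one message]\label{lem:fisher}
Let $f$ be an $\epsilon$-field, let $y$ be as in \eqref{eq:rows}, and let $i<j$. Put $L=y_i\partial_j-y_j\partial_i$, $p=\E f(y)$, $\dot p=\E Lf(y)$ and $\hat u=\E[y_iy_jf(y)]/p$. Then
\begin{align}
\Ef\frac{\dot p^2}{p}&\le C\min(1,\epsilon^2)\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+\theta)(\lambda_j+\theta)},\label{eq:fisher}\\
\Ef\E[(y_iy_j-\hat u)^2f(y)]&\ge c\,\lambda_i\min(\lambda_j,\theta).\label{eq:post}
\end{align}
\end{lemma}

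\begin{proof}
We first treat $f$ as an $\bar\epsilon$-field. Let $\bar y=y_ie_i+y_je_j$ and $\tau=(y_ie_j-y_je_i)/|\bar y|$, so that $Lf=|\bar y|\partial_\tau f$. (If $\lambda_i=0$, both claims are trivial.) Given $(\Xi,\bar y)$, the vector $y$ is Gaussian and lies in $\tau^\perp$. Its covariance has at least $\ell-2$ eigenvalues $\ge2\kappa$. Apply Lemma \ref{lem:smooth} at the point $0$ of $F=\R\tau$, then \eqref{eq:convex} and Lemma \ref{lem:mix}. For every polynomial $\omega(\bar y)$ this gives
\begin{equation}\label{eq:tang}
\Ef\E\Big[\omega^2\frac{\E[Lf|\bar y]^2}{\E[f|\bar y]}\Big]\le Ce^{C_1\bar\epsilon/\ell}\,\E\frac{\omega^2|\bar y|^2}{\kappa}\le\frac C\theta\big(\E\,\omega^4|\bar y|^4\big)^{1/2}.
\end{equation}
If $\lambda_j>0$, Gaussian integration by parts given $S$ shows that
\begin{equation}\label{eq:ibp}
\E[L\Theta]=\E[\varsigma\Theta],\qquad\varsigma=\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\zeta_i\zeta_j,
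\end{equation}
for smooth $\Theta$ that grow polynomially together with their derivatives.

\emph{Proof of \eqref{eq:fisher}.} We have three bounds on $I:=\Ef[\dot p^2/p]$. By \eqref{eq:ibp} and \eqref{eq:convex}, $I\le(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$. By \eqref{eq:tang} with $\omega=1$, $I\le C\lambda_i/\theta$.

For the third, Gaussian integration by parts gives $\dot p=(\lambda_i-\lambda_j)\E[S^2\partial_i\partial_jf]$. Put $p^+=\E[S^2f]$. Then $p^+\le10p$. This is clear if $S=1$. Otherwise Jensen's inequality gives
\[
e^{np^+/(4p)}\le\E[e^{nS^2/4}f]/p\le e^{2\bar\epsilon}2^{n/2},
\]
and $\bar\epsilon\le n$. Now apply Lemma \ref{lem:hess} to the reweighted law, conditionally on $\Xi$. With \eqref{eq:convex} and Lemma \ref{lem:mix}, this yields $I\le C(\lambda_i-\lambda_j)^2/\theta^2$.

Use the first bound if $\lambda_j\ge\theta$, and the third if $\lambda_i\le2\theta$. In the remaining case $\lambda_i-\lambda_j\ge\lambda_i/2$, and we use the second. This proves \eqref{eq:fisher} without the factor $\min(1,\epsilon^2)$. For $\epsilon<1$, apply that bound to the $1$-field $1+(f-1)/(4\epsilon)$, whose values lie in $[\frac12,\frac32]$. This divides $\dot p$ by $4\epsilon$ and changes $p$ by a bounded factor.

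\emph{Proof of \eqref{eq:post}.} Assume $\lambda_j>0$, and call the left side $\mathcal V$. Put $e=y_iy_j-\hat u$ and $\omega=Le=y_i^2-y_j^2$, so that $L\omega=-4y_iy_j$. By \eqref{eq:ibp} with $\Theta=e\omega f$,
\[
\E[\omega^2f]=\E[e(\varsigma\omega-L\omega)f]-\E\big[e\,\omega\,\E[Lf|\bar y]\big].
\]
Apply $\Ef$. The left side becomes $\E\omega^2\ge2\lambda_i^2$. We have $\E(\varsigma\omega-L\omega)^2\le C\lambda_i^3/\lambda_j$. By Cauchy--Schwarz and \eqref{eq:tang}, the right side is at most $C\sqrt{\mathcal V}\,(\lambda_i^3/\lambda_j+\lambda_i^3/\theta)^{1/2}$. Rearranging proves the claim.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:pop}}

From now on $\E$ is expectation under the true law of $(V,A,z)$. Put $X=V^\top\hat MV$ and $u_i=\E X_{ii}$. Given $V$, the messages have density $\prod_lp_l$, where $p_l$ is the quantity $p$ of Lemma \ref{lem:fisher} for the $l$th field.

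Multiply $V$ on the right by a rotation in the $(i,j)$ plane. The derivatives of $p_l$ and $X_{ij}$ in the angle are $\dot p_l$ and $X_{jj}-X_{ii}$. Invariance of Haar measure therefore gives
\[
u_i-u_j=\E\Big[X_{ij}\sum_l\dot p_l/p_l\Big].
\]
Given $V$, the summands are independent and centered. By Cauchy--Schwarz and \eqref{eq:fisher},
\begin{equation}\label{eq:CR}
(u_i-u_j)^2\le Cm\min(1,\epsilon^2)\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+\theta)(\lambda_j+\theta)}\,\E X_{ij}^2 .
\end{equation}
For any numbers $x_{ij}\in[0,1/d]$, writing $w_i-w_j=(w_i-u_i)+(u_i-u_j)+(u_j-w_j)$ gives
\begin{equation}\label{eq:sum}
\sum_{i<j}x_{ij}(w_i-w_j)^2\le3|u-w|^2+3\sum_{i<j}x_{ij}(u_i-u_j)^2.
\end{equation}
Let $x_{ij}$ be the minimum in the theorem. By \eqref{eq:CR}, the right side of \eqref{eq:sum} is at most $C(|u-w|^2+\sum_{i<j}\E X_{ij}^2)\le C\,\E\|X-W\|_F^2$. \qed

\section{Proof of Theorem \ref{thm:sim}}\label{app:sim}

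The next lemma is a version of the Poisson matching lemma \cite{LE,LA}. Poisson representations were applied to private mechanisms in \cite{LCOL}. The recursion that follows it is modeled on recursive preconditioning \cite{KLSU}, but here it is carried out by the analyst alone.

\begin{lemma}[One row]\label{lem:row}
For $t>0$ there is an $\epsilon/2$-private randomizer, with public randomness, that on input $a$ internally selects $y^*\sim N(a,tI)$ and has the following property. For any fixed $\Pi\succeq tI$, which the randomizer need not know, a decoder given $\Pi$ recovers $y^*$ except with probability
$e^{-\epsilon/4}\big(1+\det(\Pi/t)^{1/2}e^{a^\top\Pi^{-1}a}\big)$.
\end{lemma}

\begin{proof}
Let $\varphi$ and $\pi$ be the densities of $N(a,tI)$ and $N(0,\Pi)$, and let $M=\lceil e^{\epsilon/4}\rceil$. The public randomness is a unit-rate Poisson process of points $(y,\tau)\in\R^d\times\R_+$, with independent uniform labels in $[M]$. The holder selects the point $(y^*,\tau^*)$ minimizing $\tau/\varphi(y)$. The holder sends its label by randomized response, in which the true label is $e^{\epsilon/2}$ times as likely as each other label. This is $\epsilon/2$-private, and the label is altered with probability at most $e^{-\epsilon/4}$.

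The values $\tau/\varphi(y)$ form a unit-rate Poisson process with iid marks $y\sim\varphi$. So $y^*\sim\varphi$, and $\tau^*/\varphi(y^*)$ is an independent exponential variable of mean $1$. Given the selected point, the others form a Poisson process of intensity at most $1$.

The decoder minimizes $\tau/\pi(y)$ among the points with the received label. If that label is correct, the conditional expected number of points beating the selected one is at most $\tau^*/(M\pi(y^*))$. Its mean is $M^{-1}\int\varphi^2/\pi$. In an eigenbasis of $\Pi$, with eigenvalues $\pi_i\ge t$,
\[
\int\frac{\varphi^2}\pi=\prod_i\frac{\pi_i}{\sqrt{t(2\pi_i-t)}}\exp\Big(\frac{a_i^2}{2\pi_i-t}\Big)\le\det(\Pi/t)^{1/2}e^{a^\top\Pi^{-1}a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Put $\Sigma=A^\top A/m$ and $t_h=2^{N-h}T$ for $0\le h\le N$. Publicly assign each row an independent uniform group $h\in\{0,\dots,N-1\}$. Its holder runs Lemma \ref{lem:row} twice, independently, with variances $t_h$ and $t_N=T$. This mechanism is $\epsilon$-local. The points selected at variance $T$ form a matrix $A+\sqrt TG$.

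Call $\Pi$ \emph{good for $t$} if $\Pi\succeq tI$, $\Pi\succeq(\Sigma+tI)/16$ and $\log\det(\Pi/t)\le2B$. For $t\ge T$, decoding with a good $\Pi$ fails with probability at most $e^{-\epsilon/4}(1+e^{17B})\le\delta/(4m)$. The matrix $\Pi_0=t_0I$ is good for $t_0$.

Fix $h<N$ and write $t=t_h$. Let $y_l^*=a_l+\sqrt tg_l$ be the points selected at variance $t$ by group $h$, and let $\hat\Sigma=\frac Nm\sum_ly_l^*y_l^{*\top}$, summed over that group. Then $\E\hat\Sigma=\Sigma+tI$ and
\[
|(\Sigma+tI)^{-1/2}y_l^*|^2\le2B+2|g_l|^2.
\]
Discard the terms with $|g_l|^2>C(d+b)$. Except with probability $\delta/4$, no term in any group is discarded. Since $B\le m$, discarding changes the whitened mean by at most $1/10$ in norm. Apply Lemma \ref{lem:chernoff} with $\tau=CN(d+B+b)/m$. With probability at least $1-\delta/2$, we get for all $h$ at once
\[
\tfrac12(\Sigma+tI)\preceq\hat\Sigma\preceq2(\Sigma+tI).
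\]

Obtain $\Pi_{h+1}$ from $\hat\Sigma$ by replacing every eigenvalue at most $4t$ by $t_{h+1}=t/2$. Then $\Pi_{h+1}\succeq t_{h+1}I$ and $\Pi_{h+1}\succeq\hat\Sigma/8$. On the event above, if the $i$th eigenvalue $\hat\lambda_i$ is kept, then $\lambda_i(\Sigma)>t$, and so
\[
\hat\lambda_i/t_{h+1}\le4\lambda_i(\Sigma)/t_{h+1}\le(1+\lambda_i(\Sigma)/T)^2.
\]
Hence $\Pi_{h+1}$ is good for $t_{h+1}$.

Given the groups, $\Pi_h$ is independent of the runs at variance $t_h$. By a union bound, with probability at least $1-\delta$ all $2m$ runs are decoded correctly by their matrices $\Pi_h$. On that event the analyst computes $\Pi_1,\dots,\Pi_N$ in turn, and then $A+\sqrt TG$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For $i\le k$ and $j>i$, put
\[
t_{ij}=t_{ji}=\frac{w_i-w_j}{\lambda_i-\lambda_j},\qquad x_{ij}=\frac{\theta\lambda_i}{m(\lambda_i-\lambda_j)^2}\le\frac{\lambda_1}{m\theta}\le\frac1d.
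\]
All other $t_{ij}$ and $x_{ij}$ are zero. Since $\sigma_i\le\sigma_i+\sigma_j\le2\sigma_i$,
\begin{equation}\label{eq:S}
\tfrac14\theta\cS\le\sum_{i<j}x_{ij}(w_i-w_j)^2=\frac\theta m\sum_{i<j}t_{ij}^2\lambda_i\le\theta\cS.
\end{equation}
Let $\mathcal R=d^6w_1^2(\lambda_1/\theta)^4/m^2$. The pair $(1,d)$ gives $\cS\ge w_1^2/(m\lambda_1)$. So Assumption \ref{ass} implies $\mathcal R\le K_2^{-6}\theta\cS$. We choose $K_2$ last.

\begin{proof}[Proof of (a)]
Use the rows \eqref{eq:rows}, and keep the notation $X,u$. Put $\Delta=\frac1m\sum_ly_ly_l^\top-\Lambda$. Each entry of $\Delta$ is an average of independent centered variables with fourth moment at most $C\lambda_1^4$. So $\E\|\Delta\|_F^4\le Cd^4\lambda_1^4/m^2$. By Lemma \ref{lem:KL},
\[
\E\|V^\top\Psi(A)V-W-(t_{ij}\Delta_{ij})_{ij}\|_F^2\le C\mathcal R.
\]
With $e_{ij}=\E(X_{ij}-t_{ij}\Delta_{ij})^2$, it follows that
\begin{equation}\label{eq:risk}
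\E\|\hat M-\Psi(A)\|_F^2\ge\tfrac12\Big(|u-w|^2+\sum_{i<j}e_{ij}\Big)-C\mathcal R.
\end{equation}

Given $(V,z)$, the matrix $X$ is fixed and the rows are independent. Therefore \eqref{eq:post} gives
\[
e_{ij}\ge t_{ij}^2\,\E\operatorname{Var}(\Delta_{ij}|V,z)\ge c\,t_{ij}^2\lambda_i\min(\lambda_j,\theta)/m.
\]
If $\lambda_j\ge\theta$, this shows $x_{ij}(w_i-w_j)^2\le Ce_{ij}$. If $\lambda_j<\theta$, it shows $t_{ij}^2\E\Delta_{ij}^2\le Ce_{ij}$, because $\E\Delta_{ij}^2\le3\lambda_i\lambda_j/m$. Then $\E X_{ij}^2\le Ce_{ij}$, and \eqref{eq:CR} gives $x_{ij}(u_i-u_j)^2\le Ce_{ij}$. Apply \eqref{eq:sum} to the pairs of this second kind, and add the pairs of the first kind. By \eqref{eq:S} and \eqref{eq:risk}, the Bayes risk is at least $c\theta\cS-C\mathcal R$.

It remains to restrict to $\cA$. By Markov's inequality, $\|\Delta\|_2\le\theta/4$ except with probability $Cd^4(\lambda_1/\theta)^4/m^2$. Note that $\tr[\Lambda(\Lambda+\theta I)^{-1}]\le D$. By Bernstein's inequality, except with probability $m^{-2}$, every row has
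\[
S^2\le C\rho,\qquad\zeta^\top\Lambda\zeta\le C(\tr\Lambda+\lambda_1\log m),\qquad\zeta^\top\Lambda(\Lambda+\theta I)^{-1}\zeta\le C(D+\log m).
\]
On these events $\Lambda+\Delta+\theta I\succeq\frac34(\Lambda+\theta I)$. By concavity,
\[
\log\det(I+(\Lambda+\Delta)/\theta)\le D+\tr[(\Lambda+\theta I)^{-1}\Delta]\le D+\max_ly_l^\top(\Lambda+\theta I)^{-1}y_l.
\]
So $A\in\cA$ if $K_1$ is large. The loss is at most $4dw_1^2$, so the event $A\notin\cA$ contributes at most $C\mathcal R$ to the risk. Taking $K_2$ large proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Fix $A\in\cA$, $\tau\ge1$ and $T\le\tau\theta$. Choose coordinates in which $A^\top A/m=\Lambda'$ is diagonal and ordered. For $i\le k$ and $j>i$ we have $\lambda_i'-\lambda_j'\ge(\lambda_i-\lambda_j)/2$. Put $\hat A=A+\sqrt TG$ and
\[
\Delta'=\hat A^\top\hat A/m-TI-\Lambda'=\big(\sqrt T(A^\top G+G^\top A)+T(G^\top G-mI)\big)/m.
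\]
For these pairs, $\E\Delta_{ij}'^2=(T(\lambda_i'+\lambda_j')+T^2)/m\le C\tau^2\theta\lambda_i/m$, since $\lambda_i\ge\theta$. Also $\E\|\Delta'\|_F^4\le C\tau^4d^4\lambda_1^4/m^2$. Lemma \ref{lem:KL} and \eqref{eq:S} give
\begin{equation}\label{eq:upper}
\E\|\Psi(A+\sqrt TG)-\Psi(A)\|_F^2\le C\tau^4\theta\cS.
\end{equation}

Since $\epsilon\ge\log m$, we have $\rho\le2$. Apply Theorem \ref{thm:sim} with $T=\theta$, $\delta=m^{-2}$, $B=2K_1(D+\log m)$ and $R^2=2K_1(\tr\Lambda+\lambda_1\log m)$. Here $N\le C\log m$ and $B\le Cd\log m$, so its condition on $m$ follows from Assumption \ref{ass}. Output $\Psi$ of the decoded matrix. Decoding failure adds at most $4dw_1^2/m^2\le4\mathcal R$ to \eqref{eq:upper}.

Finally, split the sum defining $D$ at $K$ and $n$. By \eqref{eq:theta},
\[
D\le K\log(1+\lambda_1/\theta)+\sum_{r=K}^n(1+K\epsilon/r)+n\le C\epsilon\log(2\epsilon).\qedhere
\]
\end{proof}

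\section{Proofs of Corollaries \ref{cor:gauss} and \ref{cor:rank}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Since $\tr\Lambda\le1$, we have $\lambda_r\le1/r$, and so $c\eta/\epsilon\le\theta\le1/\epsilon$. Theorem \ref{thm:main}(a) gives the lower bound. The bound \eqref{eq:upper} with $\tau=C/\eta$ gives the error of the Gaussian mechanism.

Apply Lemma \ref{lem:row} to each row, with $t=T=8/\epsilon$ and $\Pi=TI$. This recovers $A+\sqrt TG$ except with probability $2me^{-\epsilon/8}\le m^{-2}$. The failure event adds at most $4\mathcal R$ to the error.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
\emph{Lower bounds.} Take $\lambda_i=1/k$ and $w_i=1$ for $i\le k$, and zero otherwise. Then $\theta\ge e^{-K\epsilon/k}/k$. If $\epsilon\le k$, then also $\theta\ge c/\bar\epsilon$: use the first term of \eqref{eq:theta} when $n\le k/2$, and the second otherwise.

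Compose the mechanism with $x\mapsto x/|x|$, and apply Theorem \ref{thm:pop}. The pairs $i\le k<j$ give the stated lower bounds for the Bayes risk. The normalized rows are uniform on the unit sphere of a $k$-dimensional subspace. So they form a matrix in $\cA_k$, whose row space is that subspace, except with probability $2e^{-cm}$ \cite[Theorem 4.6.1]{Ver}. This event contributes at most $8ke^{-cm}$, which is negligible since $m\ge C(d+\epsilon)$.

\emph{Upper bound in (a).} The output $0$ has error $k$. For the other bound we use randomized signs, as in \cite{DJW}. All vectors $\omega,\omega'$ below are public, independent and $N(0,I_d)$.

For $\epsilon\ge2$, the holder of $a$ sends $2\lfloor\epsilon/2\rfloor$ independent signs $z$, each with its own $\omega$ and with mean $\frac13\operatorname{sgn}\langle\omega,a\rangle$. Each vector $3\sqrt{\pi/2}\,z\omega$ is an unbiased, $C$-subgaussian estimate of $a$. Averaging each half gives independent estimates $a+e$ and $a+e'$, whose errors are centered and $C/\sqrt\epsilon$-subgaussian. Let $\hat B=\sum_l(a_l+e_l)(a_l+e_l')^\top$. Bernstein's inequality and a net argument give
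\[
\E\|\hat B-A^\top A\|_2^2\le Cd(\sigma_1^2/\epsilon+m/\epsilon^2)\le Cdm/\epsilon^2.
\]
For $\epsilon<2$, the holder sends one sign with mean $\frac\epsilon6\operatorname{sgn}\langle\omega,a\rangle\operatorname{sgn}\langle\omega',a\rangle$. Then $\hat B=\frac{3\pi}\epsilon\sum_lz_l\omega_l\omega_l'^\top$ is unbiased and obeys the same final bound.

Both mechanisms are $\epsilon$-local. By the Davis--Kahan theorem, the top-$k$ eigenprojection of the symmetric part of $\hat B$ has squared error at most $Ck\|\hat B-A^\top A\|_2^2/\sigma_k^4$. Its expectation is at most $Cdk^3/(m\epsilon^2)$.

\emph{Upper bound in (b).} If $\epsilon\le Ck$, use (a) with privacy parameter $k$. Otherwise put $T=e^{-c_1\epsilon/k}/k$ and $\delta=kT/m$, where $c_1$ is a small universal constant. Every $A\in\cA_k$ has
\[
D_T(A)\le k\log(1+2e^{c_1\epsilon/k})+2k\le c_1\epsilon+4k=:B.
\]
Also $b=2\log m+c_1\epsilon/k\le\epsilon$ and $N\le\epsilon$. So Theorem \ref{thm:sim} applies with $R=1$. For $\hat A=A+\sqrt TG$, the same net argument gives
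\[
\E\|\hat A^\top\hat A-mTI-A^\top A\|_2^2\le Cd(T\sigma_1^2+mT^2)\le CdmT/k.
\]
By Davis--Kahan, the error is at most $Cdk^2T/m+2k\delta\le C\frac{kd}me^{-c_1\epsilon/k}$.
\end{proof}

\end{document}
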